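# A Short Proof of Superlinear Convergence for the Implicit Smooth Conjugate Projection Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Sun, Zhu and Fang proposed a conjugate projection gradient algorithm for programs with nonlinear complementarity constraints, and their main theorem is its superlinear convergence. We give a short, self-contained proof for the unchanged algorithm. The assumptions are no stronger than theirs: twice continuously differentiable data, linearly independent constraint gradients, bounded iterates, an accumulation point with strict complementarity and second-order sufficiency, and bounded, uniformly positive definite matrices satisfying a Dennis–Moré condition. One estimate for a single step yields convergence of the whole sequence, unit steps and the rate, without any global convergence theorem. Their separate claim that every accumulation point is stationary, made without second-order assumptions, fails for some admissible multiplier functions. We give a counterexample, and we prove the claim at accumulation points where the multiplier function is nonzero on the active inequality constraints.

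## Keywords

Complementarity Constraints, Conjugate Projection Gradient, Dennis–Moré Condition, Superlinear Convergence

## 1. Introduction

Complementarity constraints arise when one optimizes over the equilibria of a system. They violate the usual constraint qualifications, so many algorithms work with a reformulation. Zhang, Sun, Zhu and Fang [1] treat the problem

$$
\min f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad 0\le G(x,y)\perp y\ge 0, \tag{1.1}
$$

where $x\in R^n$, $y\in R^m$, and $g$, $G$ take values in $R^p$, $R^m$. They use the function

$$
\phi(a,b,\mu)=a+b-\sqrt{a^2+b^2+2\mu},
$$

for which $\phi(a,b,0)=0$ if and only if $0\le a\perp b\ge0$.

Write $u=(x,y,w,\mu)\in R^{n+2m+1}$. Let $r_i=g_i$ for $i\in I_1=\{1,\dots,p\}$, and let $r_i$, $i\in E$, be the $2m+1$ functions

$$
w_j-G_j(x,y),\qquad \phi(y_j,w_j,\mu)\quad(1\le j\le m),\qquad 1-\exp\mu .
$$

Then (1.1) is equivalent to

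$$
\min f\quad\text{s.t.}\quad r_i\le0\ \ (i\in I_1),\qquad r_i=0\ \ (i\in E). \tag{1.2}
$$

Following the penalty scheme of Mayne and Polak [2], the algorithm takes feasible descent steps for

$$
\min\ \theta_c=f-c\sum_{i\in E}r_i\quad\text{s.t.}\quad r_i\le0\ \ (i\in T=I_1\cup E), \tag{1.3}
$$

and raises $c>0$ when necessary. It belongs to the family of conjugate projection methods [3] [4], and its second-order correction is of the kind used in [5] [6].

The proof of the main theorem [1, Theorem 4.2] passes through global convergence, vanishing of the steps, convergence of the whole sequence, an auxiliary quadratic program and acceptance of unit steps. It then quotes a theorem on the rate. We know of no other proof for this algorithm. A recent analysis of a related method [7] also proceeds from global convergence to convergence of the whole sequence, then to unit steps, and finally to the rate.

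We start from the rate instead. Along any subsequence tending to the solution, the trial step removes all but a vanishing fraction of the error. The line search is then settled by comparing the old and new objective values with the optimal one. Hence a late iterate near the solution traps all its successors. This proves Theorem 4.1, which contains Theorems 4.1 and 4.2 of [1]. Global convergence and the quadratic program drop out, and no convergence theorem is quoted.

The ingredients have precedents. Lemma 4.2 is the sufficiency half of the Boggs–Tolle–Wang form [8] of the Dennis–Moré theorem [9], which has a short derivation by Stoer and Tapia [10]. The principle that superlinear steps pass a suitable line search appears in Bonnans [11] and Facchinei [12]. Trapping arguments are familiar from globalized Newton methods, for example [13]. Our contribution is to arrange these ideas so that they replace the longer chain above, and to correct the global statement of [1] in Section 3.

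## 2. Preliminaries and Algorithm

Let $X_1$ be the feasible set of (1.3), and put

$$
h_i=\nabla r_i,\qquad I(u)=\{i\in T: r_i(u)=0\},\qquad A_L(u)=(h_i(u),\ i\in L).
$$

The vector of ones is $\mathbf 1$. The following two assumptions, H 2.2 and H 2.3 in [1], hold throughout.

**H 2.1.** The functions $f,g,G$ are twice continuously differentiable.

**H 2.2.** At each $u\in X_1$, the gradients $h_i(u)$, $i\in I(u)\cup E$, exist and are linearly independent.

Existence of the gradients means that $y_j^2+w_j^2+2\mu>0$ for all $j$. Thus every $r_i$ is $C^2$ near $u$. The convergence proofs use H 2.2 only at the iterates and their accumulation points.

**Definition 2.1.** A feasible point of (1.1) with $(y_j,G_j)\ne(0,0)$ for all $j$ is a *K-T point* if there are $\zeta,\eta,\gamma$ such that

$$
\nabla f+\nabla g\,\zeta+\nabla G\,\eta+\binom{0}{\gamma}=0,\qquad 0\le\zeta\perp g,
$$

with $\eta_j=0$ when $G_j>0$ and $\gamma_j=0$ when $y_j>0$. For (1.2) and (1.3), K-T points have their usual meaning.

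**Lemma 2.1.** If $u$ is a K-T point of (1.2), then $\mu=0$ and $(x,y)$ is a K-T point of (1.1).

*Proof.* The equalities give $\mu=0$, $w=G$ and $0\le y\perp w\ge0$, and H 2.2 gives $(y_j,w_j)\neq(0,0)$. Let $\zeta$, $-\eta_j$ and $\chi_j$ be the multipliers of $g$, $w_j-G_j$ and $\phi(y_j,w_j,\mu)$. Stationarity in $w_j$ says $\eta_j=\chi_j\partial_b\phi$. With $\gamma_j=\chi_j\partial_a\phi$, stationarity in $(x,y)$ is the required equation. Finally, $\partial_b\phi=0$ when $w_j>0$, and $\partial_a\phi=0$ when $y_j>0$. ∎

The working set is chosen with continuous weights $\omega_i:X_1\to R$, $i\in I_1$. In [1] they are written $\varrho_i$ and form a *multiplier function*: at a K-T point of (1.3), $\omega_i$ equals the multiplier of $g_i$. Fix $\epsilon_0\in(0,1)$.

*Algorithm A.* Given $u\in X_1$, return the first $\epsilon\in\{\epsilon_0,\epsilon_0/2,\dots\}$, together with the set

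$$
L=E\cup\{i\in I_1:\ r_i(u)\ge-\epsilon|\omega_i(u)|\}, \tag{2.1}
$$

for which $\det\big(A_L(u)^TA_L(u)\big)\ge\epsilon$.

**Lemma 2.2.** For each compact $C\subseteq X_1$ there is $\bar\epsilon>0$ such that Algorithm A stops with $\epsilon\ge\bar\epsilon$ at every $u\in C$.

*Proof.* For $E\subseteq L\subseteq T$, the continuous function

$$
\Delta_L=\det(A_L^TA_L)+\sum_{i\in L\setminus E}|r_i|
$$

is positive by H 2.2. So these finitely many functions have a common lower bound $\Delta>0$ on $C$. Put $M=1+\max_C\sum_i|\omega_i|$. If $\epsilon$ is rejected, its set $L$ satisfies $\Delta\le\Delta_L(u)<M\epsilon$. Hence $\bar\epsilon=\min\{\epsilon_0,\Delta/(2M)\}$ works. ∎

At an iterate $u_k$, let Algorithm A return $\epsilon_k$ and $L_k$, and let $B_k$ be symmetric positive definite. We omit the index $k$ when no confusion can arise. Write $A=A_L(u_k)$, $F=(r_i,\ i\in L)$ and $\theta=\theta_{c_k}$. Evaluating functions at $u_k$ unless another argument is shown, define

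$$
\begin{aligned}
&Q=(A^TB^{-1}A)^{-1}A^TB^{-1},\qquad \pi=-Q\nabla\theta,\qquad \bar d=-B^{-1}(\nabla\theta+A\pi),\\
&V_i=-r_i\ \text{ if }\pi_i>0,\qquad V_i=\pi_i\ \text{ if }\pi_i\le0,\\
&d_0=\bar d+Q^TV,\qquad d=d_0-Q^T\big(\|d_0\|^\tau\mathbf 1+F(u_k+d_0)\big),\\
&\rho=-\nabla\theta^Td_0,\qquad \kappa=\frac{\rho}{1+2|\mathbf 1^T\pi|},\qquad q=\rho\,(d_0-\kappa Q^T\mathbf 1).
\end{aligned} \tag{2.2}
$$

These are (2.12)–(2.16) of [1], where $\bar d$ is written $-P_k\nabla\theta$. The exponent printed there as $r$ is $\tau$, as the proof of its Lemma 4.5 shows.

*Algorithm B* [1].

**Step 0.** Choose $u_1\in X_1$, a symmetric positive definite $B_1$, and parameters $\xi,\sigma,\nu\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$, $\delta_0>2$ and $\delta_1,\delta_2,c_1>0$. Set $k=1$.

**Step 1.** Run Algorithm A at $u_k$.

**Step 2.** Stop if $d_0=0$. If $\rho\ge\xi\max\{\|d_0\|,\|d\|\}^{\delta_0}$, go to Step 3. Otherwise go to Step 4.

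**Step 3.** Seek the first $\lambda\in\{1,\frac12,\dots\}$ with $\lambda\ge\sigma$ such that

$$
u_k+\lambda d\in X_1,\qquad \theta(u_k+\lambda d)\le\theta(u_k)-\alpha\lambda\rho .
$$

If there is one, put $u_{k+1}=u_k+\lambda d$ and go to Step 5. Otherwise go to Step 4.

**Step 4.** Put $u_{k+1}=u_k+\beta_kq$, where $\beta_k$ is the first $\beta\in\{1,\frac12,\dots\}$ such that

$$
u_k+\beta q\in X_1,\qquad \theta(u_k+\beta q)\le\theta(u_k)+\nu\beta\nabla\theta^Tq .
$$

**Step 5.** Compute $\tilde\pi^k=-(A^TA)^{-1}A^T\nabla f(u_k)$ and $\bar c_k=\delta_1+\max_{i\in E}(-\tilde\pi^k_i)$. Put $c_{k+1}=\max\{\bar c_k,c_k+\delta_2\}$ if $\bar c_k>c_k$, and $c_{k+1}=c_k$ otherwise. Choose a symmetric positive definite $B_{k+1}$, increase $k$, and return to Step 1.

**Lemma 2.3.** Algorithm B is well defined, and at each iteration

$$
A^Td_0=V\le-F,\qquad Bd_0+\nabla\theta\in\operatorname{range}A, \tag{2.3}
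$$

$$
\rho=\bar d^{\,T}B\bar d+\sum_{\pi_i\le0}\pi_i^2+\sum_{\pi_i>0}\pi_i|r_i|, \tag{2.4}
$$

$$
\nabla\theta^Tq\le-\tfrac12\rho^2,\qquad A^Tq\le-\rho F-\rho\kappa\mathbf 1 . \tag{2.5}
$$

*Proof.* The definitions give $QA=\mathrm{Id}$, $A^T\bar d=0$ and $\nabla\theta=-B\bar d-A\pi$. Also, the columns of $BQ^T$ lie in the range of $A$. This proves (2.3) and

$$
\rho=(B\bar d+A\pi)^T(\bar d+Q^TV)=\bar d^{\,T}B\bar d+\pi^TV,
$$

which is (2.4). The identities $\nabla\theta^Tq=\rho(-\rho+\kappa\mathbf 1^T\pi)$ and $A^Tq=\rho(V-\kappa\mathbf 1)$ give (2.5).

The row of (2.3) belonging to $1-\exp\mu$ shows that the last component of $d_0$ is at least $\exp(-\mu)-1\ge-\mu$. Thus $F(u_k+d_0)$ is defined. If $\rho=0$, then (2.4) gives $\bar d=0$ and $V=0$, so the algorithm stops. Otherwise, by (2.5), $q$ is a strict descent direction for $\theta$ and for every active constraint, since $I(u_k)\subseteq L$. Hence Step 4 is finite. ∎

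## 3. Global Convergence

From now on the algorithm is assumed to generate an infinite sequence, as in the convergence theorems of [1].

**H 3.1.** The sequence $\{u_k\}$ is bounded, and the eigenvalues of all $B_k$ lie in a fixed interval $[b_1,b_2]$ with $b_1>0$.

The condition on $B_k$ follows from H 4.2 of [1], which requires $B_k$ to have a positive definite limit. Only the next two lemmas of this section are needed for the main theorem.

**Lemma 3.1.** Under H 3.1, $\epsilon_k\ge\bar\epsilon>0$ for all $k$, and there is $c$ such that $c_k=c\ge\bar c_k$ for all large $k$. The sequences $Q_k,\pi^k,\rho_k,q^k$ are bounded.

*Proof.* Apply Lemma 2.2 to the closure of $\{u_k\}$. The matrices $A_k$ are bounded and $\det(A_k^TA_k)\ge\bar\epsilon$, so $(A_k^TA_k)^{-1}$ and $\bar c_k$ are bounded. The penalty parameter changes exactly when $c_k<\bar c_k$, and it then rises by at least $\delta_2$. This can happen only finitely often. The remaining bounds follow from (2.2) and $A^TB^{-1}A\succeq b_2^{-1}A^TA$. ∎

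Henceforth $\theta$ and (1.3) refer to this final value $c$.

**Lemma 3.2.** Assume H 3.1, and let $u_k\to u^*$ along a subsequence on which $L_k=L$. Suppose that $u^*$ is a K-T point of (1.3) whose multiplier $\zeta$ vanishes outside $L$. Then $E\subseteq I(u^*)$, and $u^*$ is a K-T point of (1.2).

*Proof.* Let $\mathbf 1_E$ be the indicator vector of $E$ in $R^L$. Stationarity reads

$$
\nabla f(u^*)+A_L(u^*)(\zeta_L-c\mathbf 1_E)=0. \tag{3.1}
$$

The matrix $A_L(u^*)$ has full column rank by Lemma 3.1, so $\tilde\pi^k\to\zeta_L-c\mathbf 1_E$ along the subsequence. For $i\in E$, the inequality $c\ge\bar c_k\ge\delta_1-\tilde\pi_i^k$ therefore gives $\zeta_i\ge\delta_1>0$. Hence $r_i(u^*)=0$, and (3.1) is the stationarity equation of (1.2). ∎

**Theorem 3.1.** Assume H 2.1, H 2.2 and H 3.1. Let $u^*$ be an accumulation point such that

$$
\omega_i(u^*)\ne0\quad\text{for all } i\in I_1\cap I(u^*). \tag{3.2}
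$$

Then $\mu^*=0$, $u^*$ is a K-T point of (1.2), and $(x^*,y^*)$ is a K-T point of (1.1).

*Proof.* The values $\theta(u_k)$ are bounded and eventually decreasing, so $\theta(u_k)-\theta(u_{k+1})\to0$. Pass to a subsequence on which $u_k\to u^*$, $L_k=L$, $\pi^k\to\pi^*$ and $\rho_k\to\rho_*$. By (2.1), (3.2) and $\epsilon_k\ge\bar\epsilon$, we have $I(u^*)\subseteq L$.

Suppose $\rho_*>0$, so that $\kappa_k$ also has a positive limit. A successful Step 3 lowers $\theta$ by at least $\alpha\sigma\rho_k$, so the subsequence eventually uses Step 4. By (2.5), as $\beta\downarrow0$,

$$
\begin{aligned}
\theta(u_k+\beta q^k)-\theta(u_k)-\nu\beta\nabla\theta(u_k)^Tq^k&\le-\tfrac12(1-\nu)\beta\rho_k^2+o(\beta),\\
r_i(u_k+\beta q^k)&\le(1-\beta\rho_k)r_i(u_k)-\beta\rho_k\kappa_k+o(\beta),\qquad i\in L.
\end{aligned}
$$

The remainders are uniform in $k$, because $q^k$ is bounded and the gradients are uniformly continuous near $u^*$. The constraints outside $L$ are strictly negative near $u^*$. Thus $\beta_k$ stays away from zero, and so does the decrease, which is at least $\frac12\nu\beta_k\rho_k^2$. This is a contradiction.

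Hence $\rho_*=0$. By (2.4), $\bar d^k\to0$, $\pi^*\ge0$ and $\pi_i^*r_i(u^*)=0$. The first of these gives $\nabla\theta(u^*)+A_L(u^*)\pi^*=0$. Lemmas 3.2 and 2.1 finish the proof. ∎

Lemma 3.4 of [1] asserts stationarity without (3.2). The argument there needs every constraint active at the limit to enter the working set. This can fail, and the iterates can then jam, as in the classical phenomenon studied by Wolfe [14].

**Example 3.1.** Take $n=m=p=1$, $f=-x$, $g=x$, $G=y-1$, $B_k=\mathrm{Id}$ and $c_1=\delta_1$. On $X_1$ we have $w\le y-1$, so all four constraint gradients exist. Their determinant is $\pm(\partial_a\phi+\partial_b\phi)\exp\mu$, and $\partial_a\phi+\partial_b\phi\ge2-\sqrt2$. Thus H 2.2 holds. For every $c>0$, stationarity in (1.3) forces the multipliers $(1,c,c,c)$, so the only K-T point is $(0,1,0,0)$. Therefore $\omega_1=\max\{0,3-2y\}$ is a multiplier function.

Let $D$ consist of the points of $X_1$ with $x<0$ and $\|(y,w,\mu)-(2,0,0)\|\le\frac12$. On $D$ we have $\omega_1=0$, $L=E$, $\tilde\pi=0$ and $\pi=c_1\mathbf 1$, so the penalty parameter stays fixed. The quantities in (2.2) depend only on $(y,w,\mu)$, and each of $d_0$, $d$, $q/\rho$ has $x$-component $1$. By compactness, $\|q/\rho\|\le M$ on $D$ for some $M$.

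Start at $(x_1,2,0,0)$ with $0<-x_1<\min\{\sigma,1/(2M)\}$. While the iterates lie in $D$, every trial point of Step 3 has $x>0$. So Step 4 is used, and

$$
\|u_{k+1}-u_k\|\le M(x_{k+1}-x_k),\qquad x_k<x_{k+1}\le0.
$$

The path has length at most $M|x_1|<\frac12$, so it can leave $D$ only by hitting $x=0$ exactly. Until then, $x_k-x_1$ is determined by the finite list $\beta_1,\dots,\beta_{k-1}$ of powers of $\frac12$. Only countably many $x_1$ can therefore lead to a hit.

For any other $x_1$ in the stated range, the sequence is infinite and converges to a point with $y\ge\frac32$. Assumptions H 2.1–H 2.3 and H 3.1 of [1] all hold, but the limit is infeasible for (1.1).

**Remark 3.1.** A change of weights restores the global claim. Given a multiplier function $\omega$, use the weights $|\omega_i|+\psi$, where

$$
\psi=\operatorname{dist}\Big(\nabla f+\sum_{i\in I_1}|\omega_i|h_i,\ \operatorname{range}A_E\Big)+\sum_{i\in I_1}|\omega_ir_i|+\sum_{i\in E}|r_i| .
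$$

A zero of $\psi$ is a K-T point of (1.2), and at every other point the new weights satisfy (3.2). So under H 2.1, H 2.2 and H 3.1, every accumulation point is then a K-T point of (1.2). At a common K-T point of (1.2) and (1.3) we have $\psi=0$, so the new weights remain admissible in Section 4.

## 4. Superlinear Convergence

This section does not use Theorem 3.1, and it needs no change of weights.

**H 4.1.** Some accumulation point $u^*$ is a K-T point of (1.3), with multiplier $\zeta^*$, and $\omega_i(u^*)=\zeta_i^*$ for $i\in I_1$. Put

$$
I_*=I(u^*),\qquad A_*=A_{I_*}(u^*),\qquad \ell=\theta+\sum_{i\in I_*}\zeta_i^*r_i,\qquad H=\nabla^2\ell(u^*).
$$

Then $\zeta_i^*>0$ for all $i\in I_*$, and $v^THv>0$ for all $v\ne0$ with $A_*^Tv=0$.

**H 4.2.** With $\bar P_k$ the orthogonal projector onto $\ker A_k^T$,

$$
\|\bar P_k(B_k-H)d_0^k\|=o(\|d_0^k\|).
$$

The first assumption is H 4.1 of [1] written out, together with the defining property of a multiplier function. The second is H 4.3 of [1].

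In the next three lemmas, assume H 3.1, H 4.1 and H 4.2. Let $K$ be **any** infinite set of indices along which $u_k\to u^*$. All limits and order symbols are taken along $K$. Write

$$
e=u_k-u^*,\qquad t=\|e\|,\qquad \zeta=(\zeta_i^*,\ i\in I_*).
$$

Since $\nabla\ell(u^*)=0$, we have $\nabla\ell(u_k)=He+o(t)$.

**Lemma 4.1.** The point $u^*$ is a K-T point of (1.2). For large $k\in K$,

$$
L_k=I_*,\qquad A^Td_0=-F(u_k),\qquad \|d_0\|^2=O(\rho).
$$

*Proof.* Let $i\in I_1$. If $i\in I_*$, then $r_i(u_k)\to0$ and $\omega_i(u_k)\to\zeta_i^*>0$. If $i\notin I_*$, then $r_i(u_k)\to r_i(u^*)<0$ and $\omega_i(u_k)\to0$. As $\bar\epsilon\le\epsilon_k\le\epsilon_0$, (2.1) gives $L_k=I_*\cup E$ for large $k$. By Lemma 3.2, $E\subseteq I_*$ and $u^*$ is a K-T point of (1.2).

Now $\nabla\theta=\nabla\ell-A\zeta$, so $\pi=\zeta-Q\nabla\ell(u_k)\to\zeta>0$. Hence $A^Td_0=V=-F(u_k)$ for large $k$. Moreover, (2.4) gives $\|\bar d\|^2+\|F(u_k)\|=O(\rho)$. Since $d_0=\bar d-Q^TF(u_k)$ with $Q$ and $F(u_k)$ bounded, the last assertion follows. ∎

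**Lemma 4.2.** $e+d_0=o(t)$.

*Proof.* Put $v=e+d_0$. By (2.3), $\bar P_k\big(Bd_0+\nabla\ell(u_k)\big)=0$. Together with H 4.2, Lemma 4.1 and $F(u^*)=0$, this gives

$$
\bar P_kHv=\bar P_k(H-B)d_0+o(t)=o(t+\|d_0\|),\qquad A^Tv=A^Te-F(u_k)=o(t).
$$

The linear maps $z\mapsto(\bar P_kHz,A_k^Tz)$ converge to $z\mapsto(\bar P_*Hz,A_*^Tz)$, where $\bar P_*$ projects onto $\ker A_*^T$. The limit is injective: a vector in its kernel has $z^THz=z^T\bar P_*Hz=0$ and $A_*^Tz=0$, so it is zero by H 4.1. Therefore $\|v\|=o(t+\|d_0\|)=o(t+\|v\|)$, which means $v=o(t)$. ∎

**Lemma 4.3.** For large $k\in K$, Step 3 accepts $\lambda=1$, and $\|u_{k+1}-u^*\|=o(t)$.

*Proof.* By Lemmas 4.1 and 4.2, $\|d_0\|=(1+o(1))t$ and $t^2=O(\rho)$. In particular $t>0$, since $d_0\neq0$.

From $A^Td_0=-F(u_k)$ we get $F(u_k+d_0)=O(t^2)$. As $\tau>2$, (2.2) gives $d-d_0=O(t^2)$, and so

$$
e+d=o(t). \tag{4.1}
$$

The test in Step 2 is passed, because its right-hand side is $O(t^{\delta_0})=o(\rho)$. Next, the Jacobian of $F$ on the segment from $u_k+d_0$ to $u_k+d$ is $A^T+O(t)$. Hence

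$$
F(u_k+d)=F(u_k+d_0)+A^T(d-d_0)+O(t^3)=-\|d_0\|^\tau\mathbf 1+O(t^3). \tag{4.2}
$$

Since $2<\tau<3$, this vector is negative and is $o(t^2)$. The other constraints are strictly negative near $u^*$, so $u_k+d\in X_1$.

It remains to check the decrease. Put $s=-\zeta^TF(u_k)\ge0$, and expand $\theta=\ell-\zeta^TF$ about $u^*$. Using (4.1) and (4.2) in the second line, and Lemmas 4.1 and 4.2 in the third, we obtain

$$
\begin{aligned}
\theta(u_k)-\theta(u^*)&=\tfrac12e^THe+s+o(t^2),\\
\theta(u_k+d)-\theta(u^*)&=o(t^2),\\
\rho=-\nabla\ell(u_k)^Td_0+\zeta^TA^Td_0&=e^THe+s+o(t^2).
\end{aligned}
$$

Since $t^2=O(\rho)$ and $\alpha<\frac12$, it follows for large $k$ that

$$
\theta(u_k)-\theta(u_k+d)=\tfrac12(\rho+s)+o(\rho)\ge\alpha\rho .
$$

Thus $u_{k+1}=u_k+d$, and (4.1) is the required estimate. ∎

**Theorem 4.1.** Assume H 2.1, H 2.2, H 3.1, H 4.1 and H 4.2. Then $\mu^*=0$, and $(x^*,y^*)$ is a K-T point of (1.1). The whole sequence $\{u_k\}$ converges to $u^*$, Step 3 accepts the unit step for all large $k$, and

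$$
\|u_{k+1}-u^*\|=o(\|u_k-u^*\|).
$$

*Proof.* The first sentence of the conclusion follows from Lemmas 4.1 and 2.1. There is an integer $N$ such that

$$
k\ge N,\quad\|u_k-u^*\|\le 1/N\quad\Longrightarrow\quad\|u_{k+1}-u^*\|\le\tfrac12\|u_k-u^*\| .
$$

Otherwise, the violations for $N=1,2,\dots$ would supply a set $K$ contradicting Lemma 4.3. Since $u^*$ is an accumulation point, some iterate satisfies the premise. By induction all later iterates do, and $u_k\to u^*$. Now apply Lemma 4.3 with $K$ the set of all indices. ∎

**Remark 4.1.** In [1], H 4.3 is also written with $H$ replaced by the Hessian of the Lagrangian at $u_k$, using the multiplier $\pi^k+(A_k^TB_k^{-1}A_k)^{-1}F(u_k)$. By the proof of Lemma 4.1, which does not use H 4.2, that Hessian tends to $H$ along every $K$. Either form therefore suffices.

## 5. Conclusion

The superlinear convergence theorem of [1] follows from a single local estimate, Lemma 4.3, once the pivoting threshold and the penalty parameter are under control. It holds for the original algorithm under the original assumptions, and convergence of $B_k$ can be weakened to uniform eigenvalue bounds. The separate global claim of [1] is false for a general multiplier function. Under H 2.1, H 2.2 and H 3.1, it holds at accumulation points satisfying (3.2), and at all accumulation points if the weights of Remark 3.1 are used.
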